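\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the Convergence Rates of Tseng's Splitting Method and Its Acceleration Schemes for Sums of H\"older Continuous Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang recently obtained convergence rates for Tseng's splitting method and two accelerated variants, one with a fixed anchor and one with a moving anchor, for monotone inclusions whose single-valued part is a sum of H\"older continuous operators. We give a short, self-contained proof of all three rates, for the full range of parameters and with explicit constants. The main observation is that the Lyapunov function is a squared distance plus an increasing function of one scalar parameter, and that moving the anchor preserves the distance and lowers the parameter. This removes the long Lyapunov computation for the symplectic method. Both accelerated rates then follow from a single completion of the square.
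\end{abstract}

\section{Introduction}

Let $\mathcal H$ be a real Hilbert space. We are concerned with the inclusion
\begin{equation}
0\in T(x):=F(x)+G(x),\qquad F=\sum_{i=1}^N F_i,
\label{eq:main}
\end{equation}
under the following standing assumptions. The operator $G:\mathcal H\to2^{\mathcal H}$ is maximally monotone, $T$ is monotone and has a zero $x^*$, and the maps $F_i:\mathcal H\to\mathcal H$ satisfy
\begin{equation}
\norm{F_i(x)-F_i(y)}\le L_i\norm{x-y}^{\alpha_i},\qquad\forall x,y\in\mathcal H,
\label{eq:holder}
\end{equation}
with $\alpha_i\in(0,1]$. A variational inequality over a closed convex set is the special case in which $G$ is the normal cone of that set.

For Lipschitz continuous $F$, the classical algorithms are the extra-gradient method \cite{korpelevich} and Tseng's splitting method \cite{tseng}. Solodov and Svaiter \cite{solodov} identified the latter as a proximal point method with relative errors, a viewpoint that gives the rate $O(1/K)$ for the best squared residual \cite{monteiro}.

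Anchoring in the manner of Halpern \cite{halpern} improves this to $O(1/K^2)$ at the last iterate, as Yoon and Ryu \cite{yoon} showed for $G=0$. The fast extra-gradient method of Lee and Kim \cite{lee} was extended to general $G$ by Cai, Oikonomou and Zheng \cite{cai}, and Jiang and Yoon \cite{jiang} have placed it in a relative-error framework with variable step sizes. Methods that move the anchor were studied in \cite{alcala,trandinh,sun} and by Yuan and Zhang \cite{yuanppa,yuaneg}, whose symplectic extra-gradient method is the one considered here.

In the H\"older setting, variational inequalities were treated in \cite{nemirovski,dang,stonyakin}. Zhang \cite{zhang} considered \eqref{eq:main} itself and proved three rates. To state them, put
\[
\alpha=\min_{1\le i\le N}\alpha_i,\qquad C=\frac1N\sum_{i=1}^N\frac{1-\alpha_i}{\alpha_i}.
\]
With step-size parameters $s$ and $d$ as specified below, Tseng's method satisfies \cite[Theorem~1]{zhang}
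\begin{equation}
\min_{0\le k\le K}\dist(0,T(y_{k+1}))^2=O\left(\frac{\alpha\,(2+2d^2+d^2C\ln K)}{1-d^2}\,K^{-\alpha}\right).
\label{eq:rateT}
\end{equation}
For $\alpha>\frac13$, the generalized composite fast extra-gradient method (GCFEG) and the generalized symplectic composite extra-gradient method (GSCEG) both satisfy \cite[Theorems~2 and~5]{zhang}
\begin{equation}
\dist(0,T(x_K))^2=O\left(\left(\frac1{(3\alpha-1)^2s^2}+C\ln K\right)K^{-(3\alpha-1)}\right).
\label{eq:rateA}
\end{equation}

\subsection{Our Contributions}

We prove explicit forms of \eqref{eq:rateT} and \eqref{eq:rateA} for the same algorithms and under the same hypotheses as in \cite{zhang}. The only outside result we use is Minty's theorem, which makes the iterations well defined.

The main simplification concerns \eqref{eq:rateA}. In \cite{zhang} the two accelerated methods have separate proofs. For GSCEG, following \cite{yuaneg}, the increment of a Lyapunov function is divided into three parts, one of which is divided into three more. These are expanded and recombined, and the resulting coefficient is factored to find its sign. We avoid this computation by evaluating the Lyapunov function at an intermediate state, which has the new iterate, the old anchor and an enlarged proximal parameter.
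\begin{itemize}
\item The passage to this state is a fixed-anchor step, whose analysis involves neither symplectic parameter (Lemma~\ref{lem:step}).
\item The passage from this state to the next one leaves one term of the Lyapunov function unchanged and visibly does not increase the other two (Lemma~\ref{lem:anchor}).
\end{itemize}
For GCFEG the second passage is trivial, so one proof covers both methods.

To our knowledge, this splitting and the invariant \eqref{eq:invariant} behind it are new. The other ingredients are known. The Lyapunov function and its expression as three nonnegative terms are, up to scaling, those of \cite{yuaneg,zhang}; a similar energy appears in \cite{bot}. Lemma~\ref{lem:step} is a form of the potential inequality of \cite{lee,cai}, whose variable-step versions are in \cite{zhang} and \cite[Lemma~3.2]{jiang}. We prove it by completing two squares around the same vector. Lemma~\ref{lem:holder} is the familiar exchange of H\"older continuity for Lipschitz continuity with an additive error \cite{devolder,nesterov,stonyakin}, with the constants of \cite{zhang}. The proof of \eqref{eq:rateT} is the classical argument of \cite{tseng,solodov}, as adapted in \cite{zhang}, and we only shorten it.

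\subsection{Preliminaries}

Monotonicity of $T$ means that $\inner{t-t',x-x'}\ge0$ whenever $t\in T(x)$ and $t'\in T(x')$. By Minty's theorem \cite{minty}, for $h>0$ the resolvent $J_{hG}=(I+hG)^{-1}$ is single-valued and defined on all of $\mathcal H$. Thus $x=J_{hG}(u)$ if and only if $(u-x)/h\in G(x)$. We write $\dist(0,S)=\inf_{t\in S}\norm t$ and $D=\norm{x_0-x^*}$, where $x_0$ is the starting point. Comparison with integrals gives, for $q\in(0,1]$ and $n\ge1$,
\begin{equation}
\frac{(n+1)^q-1}{q}\le\sum_{j=1}^n j^{q-1}\le\frac{n^q}{q},\qquad \sum_{j=1}^n\frac1j\le1+\ln n.
\label{eq:sums}
\end{equation}
Assumption \eqref{eq:holder} enters only through the next lemma.

\begin{lemma}\label{lem:holder}
If $M,\tau>0$ satisfy $N^2L_i^2\alpha_i\tau^{\alpha_i-1}\le M^2$ for all $i$, then
\[
\norm{F(x)-F(y)}^2\le M^2\left(\norm{x-y}^2+C\tau\right),\qquad\forall x,y\in\mathcal H.
\]
\end{lemma}
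\begin{proof}
Let $u=\norm{x-y}^2$. Apply the Cauchy--Schwarz inequality, and then bound each concave function $u^{\alpha_i}$ by its tangent at $\tau$:
\[
\norm{F(x)-F(y)}^2\le N\sum_{i=1}^N L_i^2u^{\alpha_i}
\le N\sum_{i=1}^N L_i^2\alpha_i\tau^{\alpha_i-1}\Bigl(u+\frac{1-\alpha_i}{\alpha_i}\tau\Bigr)\le M^2(u+C\tau).\qedhere
\]
\end{proof}

\section{Tseng's Splitting Method}

Given $x_0$ and step sizes $s_{k+1}>0$, Tseng's method computes
\begin{equation}
y_{k+1}=J_{s_{k+1}G}\bigl(x_k-s_{k+1}F(x_k)\bigr),\qquad
x_{k+1}=y_{k+1}-s_{k+1}\bigl(F(y_{k+1})-F(x_k)\bigr).
\label{eq:tseng}
\end{equation}

\begin{theorem}\label{thm:tseng}
Let $d\in(0,1)$, $0<s\le\min_i(NL_i\sqrt{\alpha_i})^{-1}$ and $s_k=ds\,k^{-(1-\alpha)/2}$. Then, for every $K\ge0$, the iterates \eqref{eq:tseng} satisfy
\[
\min_{0\le k\le K}\dist(0,T(y_{k+1}))^2\le
\frac{\alpha}{(1-d^2)d^2s^2}\cdot\frac{(2+2d^2)D^2+4d^2C\bigl(1+\ln(K+1)\bigr)}{(K+2)^\alpha-1}.
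\]
In particular, \eqref{eq:rateT} holds as $K\to\infty$, with an implied constant depending only on $D$ and $ds$.
\end{theorem}
\begin{proof}
By \eqref{eq:tseng}, $t_{k+1}:=(x_k-x_{k+1})/s_{k+1}$ lies in $T(y_{k+1})$. Put $a=\norm{x_{k+1}-y_{k+1}}^2$ and $b=\norm{x_k-y_{k+1}}^2$. Monotonicity gives
\[
0\le2\inner{x_k-x_{k+1},y_{k+1}-x^*}=\norm{x_k-x^*}^2-\norm{x_{k+1}-x^*}^2-(b-a).
\]
Since $N^2L_i^2\alpha_i(k+1)^{1-\alpha_i}\le s^{-2}(k+1)^{1-\alpha}$, Lemma~\ref{lem:holder} applies with $M=d/s_{k+1}$ and $\tau=1/(k+1)$. It gives $a-d^2b\le d^2C/(k+1)$. Therefore
\begin{align*}
\frac{1-d^2}{2}s_{k+1}^2\norm{t_{k+1}}^2&\le(1-d^2)(a+b)=(1+d^2)(b-a)+2(a-d^2b)\\
&\le(1+d^2)\left(\norm{x_k-x^*}^2-\norm{x_{k+1}-x^*}^2\right)+\frac{2d^2C}{k+1}.
\end{align*}
Sum over $k=0,\dots,K$ and use \eqref{eq:sums} with $q=\alpha$.
\end{proof}

\section{Generalized Accelerated Tseng's Splitting Method}

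Algorithm~\ref{al:both} contains both accelerated methods of \cite{zhang}. For $k\ge1$, the vector $t_k$, written $F(x_k)+\tilde g_k$ there, lies in $T(x_k)$ by the definition of the resolvent. The value of $t_0$ is irrelevant because $\beta_1=1$.

\begin{algorithm}[ht]
\caption{GCFEG ($r=1$, $d=0$) and GSCEG ($r>1$, $0<d<2(r-1)$)}
\label{al:both}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $x_0$, $z_0=x_0$, $t_0=0$, $\Sigma_0=0$, step sizes $s_1,s_2,\ldots>0$.
\For{$k=0,1,\dots$}
\State $\beta_{k+1}=rs_{k+1}/(2\Sigma_k+rs_{k+1})$.
\State $\tilde x_{k+1}=\beta_{k+1}z_k+(1-\beta_{k+1})x_k$.
\State $x_{k+\frac12}=\tilde x_{k+1}-(1-\beta_{k+1})s_{k+1}t_k$.
\State $x_{k+1}=J_{s_{k+1}G}\bigl(\tilde x_{k+1}-s_{k+1}F(x_{k+\frac12})\bigr)$.
\State $t_{k+1}=(\tilde x_{k+1}-x_{k+1})/s_{k+1}+F(x_{k+1})-F(x_{k+\frac12})$.
\State $z_{k+1}=z_k-\frac{d}{2r}s_{k+1}t_{k+1}$.
\State $\Sigma_{k+1}=\Sigma_k+s_{k+1}/2$.
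\EndFor
\end{algorithmic}
\end{algorithm}

In both cases we can write $d=2\theta(r-1)$ with $\theta\in(0,1)$; for GCFEG we take $\theta=\frac12$. Define
\[
\lambda_k=\frac{2\Sigma_k}{r}=\frac{s_1+\dots+s_k}{r},\qquad \mu_{k+1}=\lambda_k+s_{k+1}.
\]
Then $\beta_{k+1}=s_{k+1}/\mu_{k+1}$ and $\mu_{k+1}-\lambda_{k+1}=(1-1/r)s_{k+1}\ge0$. The anchor update in line~8 becomes
\begin{equation}
z_{k+1}-\theta\lambda_{k+1}t_{k+1}=z_k-\theta\mu_{k+1}t_{k+1}.
\label{eq:invariant}
\end{equation}
Accordingly, we split an iteration into the two moves
\[
(\lambda_k,z_k)\longrightarrow(\mu_{k+1},z_k)\longrightarrow(\lambda_{k+1},z_{k+1}).
\]
The pair $(x_k,t_k)$ changes only in the first.

\subsection{The Fast Composite Extra-gradient Step}

The first move is measured by
\[
P_k(\lambda,z):=\lambda^2\norm{t_k}^2+2\lambda\inner{t_k,x_k-z}.
\]
This equals $\norm{\lambda t_k+x_k-z}^2-\norm{x_k-z}^2$, so it tests $x_k$ as an approximation of $(I+\lambda T)^{-1}z$ in the relative-error sense of \cite{solodov}. For this reason we call $\lambda$ the proximal parameter.

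\begin{lemma}\label{lem:step}
For every $k\ge0$,
\[
P_{k+1}(\mu_{k+1},z_k)-P_k(\lambda_k,z_k)\le
\mu_{k+1}^2\Bigl(\bigl\|F(x_{k+1})-F(x_{k+\frac12})\bigr\|^2-s_{k+1}^{-2}\bigl\|x_{k+1}-x_{k+\frac12}\bigr\|^2\Bigr).
\]
\end{lemma}
\begin{proof}
Write $h=s_{k+1}$, $\lambda=\lambda_k$ and $\mu=\lambda+h$, and set
\[
v=\frac\mu h(\tilde x_{k+1}-x_{k+1}),\qquad w=\frac1h(x_k-x_{k+1}).
\]
Line~4 reads $\mu\tilde x_{k+1}=hz_k+\lambda x_k$, so $x_k-z_k=\mu w-v$ and $x_{k+1}-z_k=\lambda w-v$. Substituting and completing the square,
\begin{align*}
P_k(\lambda,z_k)&=\norm{\lambda t_k-v}^2-\norm v^2+2\lambda\mu\inner{t_k,w},\\
P_{k+1}(\mu,z_k)&=\norm{\mu t_{k+1}-v}^2-\norm v^2+2\lambda\mu\inner{t_{k+1},w}.
\end{align*}
Subtract the first identity from the second. We have $\lambda\inner{t_{k+1}-t_k,w}\le0$, by monotonicity if $k\ge1$ and because $\lambda=0$ if $k=0$. Finally, lines~7 and~5 give
\[
\mu t_{k+1}-v=\mu\bigl(F(x_{k+1})-F(x_{k+\frac12})\bigr),\qquad
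\lambda t_k-v=\frac\mu h\bigl(x_{k+1}-x_{k+\frac12}\bigr).\qedhere
\]
\end{proof}

\subsection{The Symplectic Anchor Update}

We regard the Lyapunov function as a function of the proximal parameter and the anchor:
\begin{align}
\E_k(\lambda,z)&:=\norm{z-x^*}^2+\theta P_k(\lambda,z)\label{eq:E1}\\
&\phantom{:}=\norm{z-\theta\lambda t_k-x^*}^2+2\theta\lambda\inner{t_k,x_k-x^*}+\theta(1-\theta)\lambda^2\norm{t_k}^2.\label{eq:E2}
\end{align}
The equality is checked by expanding the first square in \eqref{eq:E2}. Since $\inner{t_k,x_k-x^*}\ge0$ by monotonicity, the last two terms of \eqref{eq:E2} are nonnegative and nondecreasing in $\lambda\ge0$.

\begin{lemma}\label{lem:anchor}
For every $k\ge0$, $\ \E_{k+1}(\lambda_{k+1},z_{k+1})\le\E_{k+1}(\mu_{k+1},z_k)$.
\end{lemma}
\begin{proof}
The first term of \eqref{eq:E2} is the same on both sides by \eqref{eq:invariant}, and $0\le\lambda_{k+1}\le\mu_{k+1}$.
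\end{proof}

\begin{theorem}[Convergence Rate]\label{thm:acc}
Let $\alpha>\frac13$, $0<s\le\min_i(N^2L_i^2\alpha_i)^{-1/(2\alpha_i)}$ and $s_k=s\,k^{-3(1-\alpha)/2}$. Put $p=(3\alpha-1)/2\in(0,1]$. Then, for every $K\ge1$, both GCFEG and GSCEG satisfy
\begin{equation}
\dist(0,T(x_K))^2\le\frac{r^2}{\theta(1-\theta)}\cdot
\frac{p^2D^2/s^2+\theta C(1+\ln K)}{\bigl((K+1)^p-1\bigr)^2}.
\label{eq:final}
\end{equation}
In particular, \eqref{eq:rateA} holds as $K\to\infty$, with an implied constant depending only on $D$, $r$ and $\theta$.
\end{theorem}
\begin{proof}
Let $k\ge1$. Lemma~\ref{lem:holder} applies with $M=1/s_k$ and $\tau=s^2/k^3$, because
\[
N^2L_i^2\alpha_i\tau^{\alpha_i-1}=\bigl(N^2L_i^2\alpha_is^{2\alpha_i}\bigr)s^{-2}k^{3(1-\alpha_i)}\le s^{-2}k^{3(1-\alpha)}=s_k^{-2}.
\]
Also, $s_k=sk^{p-1}$, so \eqref{eq:sums} gives $\mu_k\le s_1+\dots+s_k\le ks_k/p$. By Lemma~\ref{lem:anchor}, and then by \eqref{eq:E1} with Lemmas~\ref{lem:step} and~\ref{lem:holder},
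\begin{equation}
\E_k(\lambda_k,z_k)-\E_{k-1}(\lambda_{k-1},z_{k-1})
\le\E_k(\mu_k,z_{k-1})-\E_{k-1}(\lambda_{k-1},z_{k-1})
\le\theta\frac{\mu_k^2}{s_k^2}C\tau\le\frac{\theta Cs^2}{p^2k}.
\label{eq:chain}
\end{equation}
Sum over $k=1,\dots,K$. Since $\E_0(\lambda_0,z_0)=D^2$, the form \eqref{eq:E2} yields
\[
\theta(1-\theta)\lambda_K^2\norm{t_K}^2\le\E_K(\lambda_K,z_K)\le D^2+\frac{\theta Cs^2}{p^2}(1+\ln K).
\]
Now $t_K\in T(x_K)$, and $\lambda_K\ge s\bigl((K+1)^p-1\bigr)/(rp)$ by \eqref{eq:sums}. This proves \eqref{eq:final}.

To obtain \eqref{eq:rateA}, note that $p^2\le4/(3\alpha-1)^2$, and that for $K\ge2^{1/p}$ we have $1+\ln K\le3\ln K$ and $\bigl((K+1)^p-1\bigr)^2\ge K^{3\alpha-1}/4$.
\end{proof}

\begin{remark}
If $F$ is $L$-Lipschitz continuous, $N=1$ and $s=1/L$, then $p=1$ and $C=0$, and the right-hand side of \eqref{eq:final} is $r^2L^2D^2/(\theta(1-\theta)K^2)$. For GCFEG this is the bound $4L^2D^2/K^2$ of \cite{lee,cai}. For GSCEG it is the monotone case of the last-iterate bound in \cite[Theorem~1]{yuaneg}. So the shorter proof loses nothing in these constants.
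\end{remark}

\begin{remark}
If the number $K$ of iterations is fixed in advance, the constant step $s_k=sK^{p-1}$ removes the logarithm. Take $\tau=s^2/K^3$ at every step. Since $\mu_k/s_k\le K$, the errors $\theta C\tau\mu_k^2/s_k^2$ in \eqref{eq:chain} sum to at most $\theta Cs^2$. As $\lambda_K=sK^p/r$, we obtain
\[
\dist(0,T(x_K))^2\le\frac{r^2}{\theta(1-\theta)}\left(\frac{D^2}{s^2}+\theta C\right)K^{-(3\alpha-1)}.
\]
\end{remark}

\section{Conclusion}

Theorems~\ref{thm:tseng} and~\ref{thm:acc} give the three convergence rates of \cite{zhang} with explicit constants. The two accelerated methods share one proof. The extra-gradient step raises the proximal parameter $\lambda$ and adds at most $O(1/k)$ to the Lyapunov function. The symplectic anchor update then lowers $\lambda$ while keeping $z-\theta\lambda t$ fixed, which cannot increase the Lyapunov function.

\end{document}
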